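# Identification of Partially Observable Markov Decision Processes with Unknown Discount Factor and Shock Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller who cannot see the state of a system acts on beliefs, and a modeler may wish to recover the controller's problem from the resulting record. The identification theorem of Chang, Garcia, Wang and Sun takes as given the discount factor, the distribution of reward shocks, the number of hidden states and the prior belief. We give conditions under which all four can be recovered in replacement problems with at least three hidden states. The conditions hold for almost all dynamics and rewards. The proof applies a maximum principle to the curvature of the level sets of the choice probability. With two hidden states, joint identification of the discount factor and the shock distribution can fail. For arbitrary actions and dynamics we describe the identified set when the shock distribution is known. We illustrate the results with engine replacement.

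## I. Introduction

In a partially observable Markov decision process (POMDP), the controller sees only signals of the state, and the Bayesian belief summarizes what the past implies for the future [2]. Structural estimation starts from recorded actions and signals and seeks the rewards and dynamics that produced them. It is meaningful only if the record determines these primitives.

Chang, Garcia, Wang and Sun [1] studied this question for a POMDP with privately observed reward shocks. Their main result [1, Theorem 6] identifies the dynamics and rewards from five given objects: the discount factor $\beta$, the shock distribution $\mu$, the number $|S|$ of hidden states, the prior $x_0$, and the reward of a reference action. They inherit the requirements on $\beta$ and $\mu$ from the fully observed case and leave unknown $|S|$ as an open question.

We first compute the second derivative of the soft Bellman equation in the belief, for problems with two actions of which one resets the belief. It is a discounted sum of nonnegative terms. We deduce that, with three or more hidden states, the level sets of the choice probability are curved.

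This curvature identifies $\beta$ and the shock distribution jointly, although the latter is nonparametric and may vary freely with the observation (Theorem 2). The number three cannot be lowered (Theorem 3). For analytic shock densities, $|S|$ and $x_0$ may be unknown as well (Theorem 4), and the hypotheses hold for almost all dynamics and rewards (Corollary 1). Of the five given objects only the reference reward remains, together with the location and scale of the shocks. No record can determine these.

The results with unknown $\mu$ require two actions and a reset. For general POMDPs we keep $\mu$ known, drop knowledge of $|S|$ and $x_0$, and characterize the discount factors consistent with the data (Theorem 5).

Section II reviews related work. Section III sets up the model and derives the curvature formula, and Section IV contains the identification results. Section V treats engine replacement and Section VI concludes. Proofs are in the Appendix.

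## II. Literature Review

In a fully observed model with unrestricted rewards, neither $\beta$ nor $\mu$ is identified [4]. One line of work fixes $\mu$ and learns about $\beta$ from exclusion restrictions [5], linear payoffs [6], shape restrictions [7] or variation across dates [8]. A second line leaves $\mu$ unspecified, and obtains bounds [9] or identification through exclusion restrictions [10].

The closest result is that of Buchholz, Shum and Xu [11]. For binary choice with linear payoffs, they observe that the Bellman equation is linear in the quantile function of the shocks. They identify that function for a given $\beta$, under a norm bound on an integral operator and a rank condition, and they need no reset. We use the same linearity, but $\beta$ is unknown and no norm bound is imposed. We know of no earlier joint point identification of $\beta$ and a nonparametric shock distribution in a stationary model without exclusion restrictions.

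Hu and Shum [12] and Connault [13] study states that the controller sees and the modeler does not. When the state is hidden from both, recovering the dynamics up to a change of basis is classical realization theory [14]; see [15] for recent results on POMDPs. Proposition 1 restates that theory in our notation. Theorem 5 adapts the arguments of [5], [7], [16], [17] to beliefs.

Three further ideas are borrowed. Comparing two solutions at the extremes of their ratio is the usual Perron–Frobenius argument. Asking which monotone transformations preserve convexity recalls Debreu [20]. Extending the filter to complex beliefs follows Han and Marcus [19].

## III. A POMDP Model with Unknown Primitives

We use the model of [1]. The observations $Z$, actions $A$ and hidden states $S=\{1,\dots,n\}$ are finite sets. Beliefs are row vectors in the simplex $X$, whose relative interior is $X^\circ$, and $\mathbf 1$ is a column of ones. The $n\times n$ matrix $P(z',z,a)$ has entries $P(z',s'|z,s,a)$.

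Action $a$ earns $r(z,s,a)+\epsilon(a)$, and $r(z,a)$ denotes the column vector indexed by $s$. The shock $\epsilon$ is drawn afresh each period from $\mu(\cdot|z)$, is seen only by the controller, and does not affect transitions. Each $\mu(\cdot|z)$ has a finite mean and a positive density. A *structure* is a list $\theta=(n,P,r,\beta,\mu)$ with $\beta\in[0,1)$.

Put $\sigma(z',z,x,a)=xP(z',z,a)\mathbf 1$ and
$$[T_aW](z,x)=\sum_{z':\,\sigma>0}\sigma(z',z,x,a)\,W\!\left(z',\frac{xP(z',z,a)}{\sigma(z',z,x,a)}\right).$$
By [1, Theorems 1 and 2], the controller maximizes $Q_a+\epsilon(a)$, where $Q$ is the unique bounded solution of
$$Q_a(z,x)=xr(z,a)+\beta[T_a\bar V](z,x),\qquad \bar V(z,x)=\int\max_a\{Q_a(z,x)+\epsilon(a)\}\,d\mu(\epsilon|z).\tag{III.1}$$
The resulting choice probabilities $\pi(a|z,x)$ are positive.

Call $W$ *linear* if $W(z,x)=x\phi(z)$ for some vectors $\phi(z)$. Each $T_a$ preserves linear functions. An action $a^0$ is a *reset* if every $P(z',z,a^0)$ has rank at most one, as for replacement or perfect inspection. The posterior then does not depend on $x$, so $T_{a^0}W$ is linear for every $W$.

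A *path* $h=(z_0,a_0,\dots,a_{k-1},z_k)$ has length $|h|=k$, endpoint $z_h=z_k$ and matrix $P_h=P(z_1,z_0,a_0)\cdots P(z_k,z_{k-1},a_{k-1})$, with $P_h=I$ if $k=0$. We write
$$\sigma_h(x)=xP_h\mathbf 1,\qquad \lambda_h(x)=xP_h/\sigma_h(x),\qquad W_h(x)=W(z_h,\lambda_h(x)).$$

### A. Curvature of the Soft Bellman Equation

Let $A=\{a^0,a^1\}$. Write $F_z$ and $f_z$ for the distribution function and density of $\epsilon(a^0)-\epsilon(a^1)$ given $z$. Once the means of the shocks are fixed, behavior depends on $\mu$ only through the $F_z$. The structure is *smooth* if each $f_z$ is positive and $C^1$. It is *analytic* if each $f_z$ is also real analytic, as for Gumbel shocks and finite Gaussian mixtures. It is a *replacement model* if $a^0$ is a reset. Define
$$\Delta=Q_{a^1}-Q_{a^0},\qquad p(z,x)=\pi(a^1|z,x)=F_z(\Delta(z,x)),$$
$$G_z(t)=\int\max\{\epsilon(a^0),t+\epsilon(a^1)\}\,d\mu(\epsilon|z).$$
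Then $G_z'=F_z$ and $\bar V=Q_{a^0}+G_z(\Delta)$. In a replacement model $Q_{a^0}$ is linear, so for suitable vectors $\ell(z)$,
$$\Delta(z,x)=x\ell(z)+\beta\,[T_{a^1}G(\Delta)](z,x).\tag{III.2}$$
The right side is a contraction in $\Delta$ because $0\le G_z'\le 1$.

Let $\mathcal H(z)$ be the set of paths from $z$ that have positive length, use only $a^1$, and satisfy $P_h\ne0$. For such a path put $w_h=\sigma_h\prod_{h'}p_{h'}$, where $h'$ runs over the initial segments of $h$ with $0<|h'|<|h|$. We use two conditions.

- **A.1** Each $P(z',z,a^1)$ is zero or invertible.
- **A.2** For each $z$, the function $p(z,\cdot)$ is not constant, and the vectors $P_h\mathbf 1$, $h\in\mathcal H(z)$, span a space of dimension at least three.

A *direction* is a row vector $v$ with $v\mathbf 1=0$, and $\partial_v$ is the derivative in $x$ along $v$.

**Theorem 1.** *In a smooth replacement model satisfying A.1, $\Delta(z,\cdot)$ is convex and Lipschitz on $X$ and is $C^2$ on $X^\circ$. On $X^\circ$, for every direction $v$,*
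$$\partial_v^2\Delta(z,x)=\sum_{h\in\mathcal H(z)}\beta^{|h|}J_h,\qquad J_h=w_h\,\partial_vp_h\,\partial_v\Delta_h=w_hf_{z_h}(\Delta_h)(\partial_v\Delta_h)^2.\tag{III.3}$$
*If the model is analytic, then $\Delta(z,\cdot)$ is real analytic on $X^\circ$.*

Call $(z,x)\in Z\times X^\circ$ *curved* if some direction has $\partial_v\Delta(z,x)=0$ and $\partial_v^2\Delta(z,x)>0$.

**Lemma 1.** *Consider a smooth replacement model with $\beta>0$ that satisfies A.1.*

*(a) If $\Delta(z,\cdot)$ is constant on a nonempty open set, then $\Delta(z,\cdot)$ and all $\Delta(z_h,\cdot)$, $h\in\mathcal H(z)$, are constant on $X$.*

*(b) Under A.2, the curved points are dense in $Z\times X$.*

## IV. Model Identification

We consider two kinds of data. With *recorded priors*, $x_0$ is part of the data as in [1], and we assume that the law of $(a_0,z_1,a_1,\dots)$ is known for every $(z_0,x_0)\in Z\times X$. With *unrecorded priors*, $x_0=\xi(z_0)$ for an unknown function $\xi$ that is part of the structure, and only the law of $(z_0,a_0,z_1,\dots)$ is known. In that case $z_0$ may take a single value.

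**Definition 1.** Two structures are *observationally equivalent* if they give the same law to the data.

Since every action has positive probability, this means that they share the numbers $x_0P_h\mathbf 1$ and the choice probabilities after every history that can occur.

**Definition 2.** A structure is *observable* (of order $d$) if, for each $z$, the vectors $P_h\mathbf 1$ span $\mathbb R^n$ as $h$ ranges over the paths from $z$ (with $|h|\le d$). It is *reachable* (of order $d'$) if, for each $z$, the vectors $\xi(z_0)P_h$ span $\mathbb R^n$ as $h$ ranges over the paths from an initial observation to $z$ (with $|h|\le d'$). It is *minimal* if it is both.

**Proposition 1.** *(a) With recorded priors, the dynamics of a structure observable of order $d$ are determined by the first $d+1$ transitions.*

*(b) With unrecorded priors, let $\theta$ and $\tilde\theta$ be minimal of orders $d,d'$ and agree on the first $d+d'+1$ transitions. Then $\tilde n=n$, and there are invertible matrices $B_z$ with*
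$$B_z\mathbf 1=\mathbf 1,\qquad \tilde\xi(z_0)=\xi(z_0)B_{z_0},\qquad \tilde P(z',z,a)=B_z^{-1}P(z',z,a)B_{z'}.\tag{IV.1}$$
*Replacing $\tilde P,\tilde\xi,\tilde r(z,a)$ by $P,\xi,B_z\tilde r(z,a)$ does not change the data generated by $\tilde\theta$.*

*Remark 1.* Excluding rank-one dynamics, as in [1, Theorem 5], cannot replace observability. If $P(z',z,a)=K/|Z|$ and $r=0$, all invertible stochastic matrices $K$ give the same data.

To recover the shock distribution we add a mixing condition.

- **A.3** The nonzero matrices $P(z',z,a^1)$ have positive entries. There is an observation $z^*$ such that, for every $(z,x)\in Z\times X^\circ$, the vectors $xP_h$ with $h\in\mathcal H(z)$ and $z_h=z^*$ span $\mathbb R^n$.

Let $I_z$ be the compact interval $\Delta(z,X)$. The next theorem is our main result.

**Theorem 2.** *Let priors be recorded. Let $\theta$ be a smooth replacement model with $\beta>0$ that is observable of order $d$ and satisfies A.1 and A.2. Let $\tilde\theta$ be any smooth structure that agrees with $\theta$ on the first $d+1$ transitions. Then*
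$$\tilde P=P\qquad\text{and}\qquad\tilde\beta=\beta.$$
*If A.3 also holds, there are $c>0$, numbers $\kappa(z,a)$ and vectors $\phi(z)$ such that*
$$\tilde F_z\big(ct+\kappa(z,a^1)-\kappa(z,a^0)\big)=F_z(t)\qquad(t\in I_z),\tag{IV.2}$$
$$\tilde r(z,a)=c\,r(z,a)+\kappa(z,a)\mathbf 1+\phi(z)-\beta\sum_{z'}P(z',z,a)\phi(z').\tag{IV.3}$$

*Remark 2.* None of the remaining freedom can be removed. The factor $c$ changes the unit of reward, and $\kappa$ moves constants between rewards and shocks. The terms in $\phi$ are potential shaping [18]: they add $x\phi(z)$ to every $Q_a$. Changing $F_z$ outside $I_z$ alters $G_z$ on $I_z$ only by a constant. The reset cannot simply be dropped either, since $\beta$ has no effect on choices when both actions have the same dynamics.

With two hidden states A.2 fails. Knowledge of $\beta$ can then still identify the shocks, but joint identification can be lost.

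**Theorem 3.** *Let priors be recorded, and consider smooth replacement models with common dynamics $P$ satisfying A.1.*

*(a) Let $\theta$ and $\tilde\theta$ be observationally equivalent with $\tilde\beta=\beta$. If $F_z$ and $\tilde F_z$ do not depend on $z$, and $\bigcup_zI_z$ is an interval, then (IV.2) and (IV.3) hold.*

*(b) Let $n=2$ and identify $X$ with $[0,1]$. Let $p(z,\cdot):[0,1]\to(0,1)$ be any $C^2$ functions whose derivatives never vanish. There is $\beta_0>0$ such that every $b\in[0,\beta_0)$ is the discount factor of a model with choice probability $p$.*

### A. Unknown Prior and Unknown Number of States

With unrecorded priors only countably many beliefs occur. For analytic structures they suffice under the following condition.

- **A.4** There are a pair $(y,x)$ that occurs with positive probability and a path $h\in\mathcal H(y)$ with $z_h=y$ such that:
  1. every observation is the endpoint of a path in $\mathcal H(y)$;
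  2. $x,xP_h,\dots,xP_h^{n-1}$ are linearly independent;
  3. the ratios $\tau_2,\dots,\tau_n$ of the other eigenvalues of $P_h$ to its Perron root satisfy $\prod_j\tau_j^{k_j}\ne1$ for every nonzero integer vector $(k_j)$.

**Theorem 4.** *Let priors be unrecorded. Let $\theta$ be an observable analytic replacement model with $\beta>0$ that satisfies A.1–A.4. Let $\tilde\theta$ be a minimal analytic structure, with any number of hidden states, that is observationally equivalent to $\theta$. Then $\tilde n=n$, $\tilde\beta=\beta$, and (IV.1) holds. Moreover, (IV.2) holds for all $t\in\mathbb R$, and (IV.3) holds with $B_z\tilde r(z,a)$ on the left.*

Call a structure *normalized* if the shocks have mean zero, $F_z$ has interquartile range one at a designated $z$, and $r(\cdot,a^0)=0$. The changes in Remark 2 bring any structure to this form. Call it *factored* if $P(z',z,a^1)=D(z')K$, where $K$ is stochastic and the $D(z')$ are nonnegative diagonal matrices that sum to $I$.

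**Corollary 1.** *Let $n\ge3$ and $|Z|\ge2$. Fix a prior, the dynamics of the reset action, $\beta\in(0,1)$ and normalized analytic shocks, and set $r(\cdot,a^0)=0$. Then the hypotheses of Theorem 4 hold for almost every $P(\cdot,\cdot,a^1)$, and for almost every factored one, whenever $r(\cdot,a^1)$ lies outside a proper linear subspace that depends on $P$ and $\beta$.*

*In the factored case, the data then determine $n,\xi,P,r,\beta$ and all $F_z$ up to a relabeling of the hidden states, among minimal, analytic, normalized, factored structures.*

### B. Arbitrary Actions and Dynamics

Now let $A$ be any finite set, let $a^0$ be any reference action, and let $\mu$ be known. By [16] and [17, Lemma 1], the value of $\psi_a=\bar V-Q_a$ at $(z,x)$ depends only on $\pi(\cdot|z,x)$ and $\mu(\cdot|z)$. It is therefore known on the set $\mathcal X$ of pairs $(z,x)$ that occur, which is $Z\times X$ if priors are recorded.

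We consider observable structures if priors are recorded and minimal structures otherwise. By Proposition 1, competing structures may be taken to share $n$, $P$ and $\xi$. Call $b\in[0,1)$ *admissible* if it is the discount factor of a structure observationally equivalent to $\theta$.

**Theorem 5.** *(a) The number $b$ is admissible if and only if $(I-bT_a)^{-1}\psi_a-(I-bT_{a^0})^{-1}\psi_{a^0}$ is linear on $\mathcal X$ for every $a$. The corresponding rewards are unique up to potential shaping.*

*(b) If every $\psi_a-\psi_{a^0}$ is linear on $\mathcal X$, then $0$ is admissible. Otherwise the admissible set has no accumulation point in $[0,1)$, and it equals $\{\beta\}$ if $a^0$ is a reset.*

*(c) Let priors be recorded. Suppose that, for some $z$ and $x\ne x'$, we have $xP(z',z,a^0)=x'P(z',z,a^0)$ for all $z'$, and some $(\psi_a-\psi_{a^0})(z,\cdot)$ is not affine on $[x,x']$. Then only $\beta$ is admissible.*

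## V. Illustration: Optimal Equipment Replacement

We adapt the hidden-state version in [1] of Rust's engine problem [3]. The observation $z=(i,j)$ consists of the mileage $i$, capped at $\bar\imath\ge1$, and the latest increment $j$. Maintenance moves $(i,j)$ to $(\min\{i+j',\bar\imath\},j')$ with matrix $D_{j'}K$ and costs $i\,q_s$ in state $s$. Replacement has a fixed cost and leads to $(0,0)$ with belief $e_1=(1,0,\dots,0)$. Engines start there, and $Z$ is the set of observations they can reach.

Assume that $\beta>0$, that the shocks are analytic and do not depend on $z$, and that $q$ is not constant. Assume also that $K$ is positive and invertible, and that different states have different, positive increment distributions.

Under these assumptions A.1 holds, and by Lemma 3 of the Appendix the products of the $D_jK$ span all matrices. This gives observability, and A.3 with $z^*=(\bar\imath,0)$. If some $p(z,\cdot)$ were constant, Lemma 1(a) would make $\Delta$ constant at the cap. Since $Q_{a^0}$ is constant and values do not depend on $j$, (III.1) would force $q$ to be constant. Hence no $p(z,\cdot)$ is constant.

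**Two wear levels.** Here A.4 holds with $y=(0,0)$, $x=e_1$ and $P_h=D_0K$, because $e_1$ is not an eigenvector and $0<|\tau_2|<1$. By (III.3), $\Delta$ is not linear. By Lemma 2 of the Appendix, it is not linear on $\mathcal X$ either. With the Gumbel shocks used in [1], Theorem 5(b) therefore identifies $\beta$.

**Three wear levels.** Take
$$K=\frac1{36}\begin{pmatrix}23&8&5\\8&20&8\\5&8&23\end{pmatrix},\quad D_0=\tfrac14I,\quad D_1=\tfrac18\operatorname{diag}(1,2,3),\quad D_2=\tfrac18\operatorname{diag}(5,4,3).$$
The vectors $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$ are eigenvectors of $K$ with eigenvalues $1,\frac12,\frac13$. The coordinates of $e_1$ in this basis are $\frac13,\frac12,\frac16$, so A.4 holds. By Theorem 4, the law of the mileage and replacement records determines the number of wear levels, the discount factor, and the distribution of the shock difference up to location and scale.

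## VI. Conclusions

Partial observability restricts behavior, because rewards must be linear in the belief and values must be convex in it. In replacement problems with three or more hidden states, these restrictions generically identify the discount factor and the shock distribution together. For analytic shocks they do so without knowledge of the prior or the number of states.

We have not established identification of an unknown shock distribution with more than two actions or without a reset. Our results concern population laws, and the accuracy attainable from finite samples remains to be studied.

## VII. Appendix

### A. Curvature Results

An invertible nonnegative matrix has no zero row or column. Under A.1, for $h\in\mathcal H(z)$, it follows that $\sigma_h>0$ on $X$ and that $\lambda_h$ is a diffeomorphism of $X^\circ$ onto an open subset of $X^\circ$.

**Proof of Theorem 1.** Iterate (III.2) from $\Delta^0=0$. The iterates $\Delta^k$ are continuous on $X$, are $C^2$ on $X^\circ$, are bounded by a constant $C_0$, and converge uniformly to $\Delta$.

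*First derivatives.* For a positive row vector $u$ put $\Psi^k(z,u)=(u\mathbf 1)\Delta^k(z,u/(u\mathbf 1))$. Abbreviate $P=P(z',z,a^1)$ and $t=\Psi^k(z',uP)/(uP\mathbf 1)$. Summing over the $z'$ with $P\neq0$, we have
$$\Psi^{k+1}(z,u)=u\ell(z)+\beta\sum_{z'}(uP\mathbf 1)\,G_{z'}(t),$$
$$\nabla\Psi^{k+1}(z,u)=\ell(z)+\beta\sum_{z'}P\Big[F_{z'}(t)\nabla\Psi^k(z',uP)+\big(G_{z'}(t)-tF_{z'}(t)\big)\mathbf 1\Big].\tag{VII.1}$$
Fix $\beta'\in(\beta,1)$ and a number $C_1$ larger than every $|G_z(t)-tF_z(t)|$ with $|t|\le C_0$. Since $\sum_{z'}P$ is stochastic, induction gives
$$\|\nabla\Psi^k\|_\infty\le L:=\frac{\|\ell\|_\infty+C_1}{1-\beta'}.$$
Thus $\Delta$ is Lipschitz. Since $\sigma_h\Delta^k_h=\Psi^k(z_h,xP_h)$, we also get
$$|\partial_v\Delta_h^k|=\frac{|vP_h(\nabla\Psi^k(z_h,xP_h)-\Delta^k_h\mathbf 1)|}{\sigma_h}\le(L+C_0)\max_s\frac{|v_s|}{x_s}.\tag{VII.2}$$

*Second derivatives.* If $\sigma$ is affine and $W$ is $C^2$, then
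$$\partial_v^2[\sigma G_z(W)]=F_z(W)\,\partial_v^2[\sigma W]+\sigma f_z(W)(\partial_vW)^2.$$
Apply this repeatedly to
$$\sigma_h\Delta_h^{k+1}=xP_h\ell(z_h)+\beta\sum_{h'}\sigma_{h'}G_{z_{h'}}(\Delta^k_{h'}),$$
where $h'$ extends $h$ by one step. The result is
$$\partial_v^2\Delta^k(z,x)=\sum_{h\in\mathcal H(z),\,|h|\le k}\beta^{|h|}\sigma_h\prod_{h'}F_{z_{h'}}\big(\Delta_{h'}^{k-|h'|}\big)\,f_{z_h}\big(\Delta_h^{k-|h|}\big)\big(\partial_v\Delta_h^{k-|h|}\big)^2,$$
with the product taken as in $w_h$.

We have $\sum_{|h|=j}\sigma_h=1$. By (VII.2), the terms of length $j$ therefore total at most $C\beta^j\max_s(v_s/x_s)^2$, with $C$ independent of $j$ and $k$. So the Hessians are bounded uniformly in $k$ on compact subsets of $X^\circ$, and the Arzelà–Ascoli theorem gives $\Delta^k\to\Delta$ in $C^1$ on these sets.

Each term of the sum then converges to $\beta^{|h|}J_h$ locally uniformly, and the geometric bound controls the tail. Hence the Hessians converge locally uniformly. This proves that $\Delta$ is $C^2$ and satisfies (III.3). Convexity follows from $J_h\ge0$.

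*Analyticity.* Choose $\eta>0$ such that, within complex distance $\eta$ of $[-C_0,C_0]$, each $G_z$ is holomorphic with $\beta|F_z|\le\beta'$ and $|G_z(t)-tF_z(t)|\le C_1$. Fix $0<\delta<\eta/(L+C_0)$. The open convex cone
$$\mathcal C=\{u\in\mathbb C^n:|\operatorname{Im}u_s|<\delta\operatorname{Re}u_s\text{ for all }s\}$$
is mapped into itself by each nonzero $P$.

Suppose that every $\Psi^k(z,\cdot)$ is holomorphic on $\mathcal C$ with $\|\nabla\Psi^k\|_\infty\le L$. For $u\in\mathcal C$ let $R=(\operatorname{Re}u)\mathbf 1$ and $t_0=\Psi^k(z,\operatorname{Re}u)/R\in[-C_0,C_0]$. Then
$$|\Psi^k(z,u)-t_0\,u\mathbf 1|\le(L+C_0)\delta R<\eta\,|u\mathbf 1|.$$
So every argument $t$ in (VII.1) is within $\eta$ of $[-C_0,C_0]$, and $\Psi^{k+1}$ is holomorphic on $\mathcal C$ with the same gradient bound. By induction this holds for all $k$, with $|\Psi^k|\le(C_0+\eta)|u\mathbf 1|$. Montel's theorem gives a holomorphic subsequential limit, which equals $\Delta$ on $X^\circ$. ∎

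**Proof of Lemma 1.** (a) Let $\Delta(z,\cdot)$ be constant on a ball $U\subset X^\circ$. By (III.3), every $\Delta_h$ has zero gradient on $U$. Thus $\Delta(z_h,\cdot)$ is constant on the open set $\lambda_h(U)$. By convexity its value there is its minimum $\underline\Delta(z_h)$.

Let $Z'$ consist of $z$ and all these endpoints. For each $y\in Z'$, (III.2) now gives
$$\underline\Delta(y)=x\ell(y)+\beta\sum_{z'}\sigma(z',y,x,a^1)\,G_{z'}(\underline\Delta(z'))$$
on an open set of $x$. Both sides are affine, so the identity holds on $X$. The set $Z'$ is closed under $a^1$, and (III.2) has a unique bounded solution on $Z'\times X$. Hence $\Delta=\underline\Delta$ there.

(b) Suppose that, for some $z$, a ball $U\subset X^\circ$ contains no curved point. By (a) and A.2, we may shrink $U$ so that the gradient $\nabla\Delta$, taken in the space of directions, never vanishes on it.

The Hessian $H$ is positive semidefinite, and its quadratic form vanishes on the directions orthogonal to $\nabla\Delta$. These directions therefore lie in the kernel of $H$, so the range of $H$ lies along $\nabla\Delta$. It follows that the unit vector $\nabla\Delta/\|\nabla\Delta\|_2$ has zero derivative on $U$. The directions orthogonal to it thus form a fixed space $N$ of dimension $n-2$.

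Let $v\in N$ and $h\in\mathcal H(z)$. By (III.3), $\partial_v\Delta_h=0$ on $U$. The function $\Phi=\sigma_h\Delta_h$ is convex, since it is the perspective of a convex function composed with a linear map. On $U$ it satisfies
$$\partial_v\Phi=(vP_h\mathbf 1)\Delta_h,\qquad \partial_v^2\Phi=0.$$
So $v$ is in the kernel of its Hessian, and $\partial_v\Phi$ is constant on $U$. But $\Delta_h$ is not constant on $U$, by (a) and A.2. Hence $vP_h\mathbf 1=0$.

All the vectors $P_h\mathbf 1$ thus lie in the annihilator of $N$, which has dimension two. This contradicts A.2. ∎

### B. Identification Results

**Proof of Proposition 1.** (a) Varying $x_0$ determines $P_h\mathbf 1$ for $|h|\le d+1$. So each $P(z',z,a)$ is known on a known spanning set.

(b) Let $R_z$ have as rows the vectors $\xi(z_0)P_h$ of Definition 2, and let $O_z$ have as columns the vectors $P_h\mathbf 1$. The data give
$$R_zO_z=\tilde R_z\tilde O_z,\qquad R_zP(z',z,a)O_{z'}=\tilde R_z\tilde P(z',z,a)\tilde O_{z'}.$$
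The first identity equates two full-rank factorizations. Hence $\tilde n=n$, $\tilde R_z=R_zB_z$ and $\tilde O_z=B_z^{-1}O_z$ for an invertible $B_z$. The second identity and the paths of length zero give (IV.1).

After any history, the two beliefs satisfy $\tilde x=xB_z$. The stated replacement thus preserves expected rewards and observation probabilities after every history. It therefore preserves the Bellman equation on the tree of histories, and with it the choices. ∎

**Proof of Theorem 2.** Proposition 1 gives $\tilde P=P$, and the law of $a_0$ gives $\tilde p=p$. So Theorem 1 applies to both structures, with the same $w_h$ and $p_h$.

We have $\tilde\Delta=g_z(\Delta)$, where $g_z=\tilde F_z^{-1}\circ F_z$ is $C^2$ with positive derivative. Put
$$\gamma(z,x)=g_z'(\Delta(z,x)),\qquad m=\min_{Z\times X}\gamma>0,\qquad M=\max_{Z\times X}\gamma.$$
Then $\tilde J_h=\gamma_hJ_h$ and $\partial_v^2\tilde\Delta=\gamma\,\partial_v^2\Delta+\partial_v\gamma\,\partial_v\Delta$. Applying (III.3) to both structures gives, on $Z\times X^\circ$,
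$$\partial_v\gamma\;\partial_v\Delta=\sum_{h\in\mathcal H(z)}\big(\tilde\beta^{|h|}\gamma_h-\beta^{|h|}\gamma\big)J_h.\tag{VII.3}$$
At a curved point there is a direction for which the left side is zero and some $J_h$ is positive.

*Step 1: $\tilde\beta=\beta$.* Suppose that $\tilde\beta>\beta$. The set $\{\gamma<m\tilde\beta/\beta\}$ is open and nonempty, so it contains a curved point by Lemma 1. At that point every coefficient in (VII.3) is at least $\beta^{|h|}(m\tilde\beta/\beta-\gamma)>0$, a contradiction. If $\tilde\beta<\beta$, take a curved point in $\{\gamma>M\tilde\beta/\beta\}$. There every coefficient is negative, again a contradiction.

*Step 2: if $t_0\in I_z$ and $g_z'(t_0)\in\{m,M\}$, then $g_z'$ is constant on $[\min I_z,t_0]$.* Suppose that $g'_z(t_0)=m$, and put $u(t)=g_z(t)-mt$. This function is nondecreasing on $I_z$. The function $u(\Delta(z,\cdot))=\tilde\Delta-m\Delta$ is convex on $X$, because it is continuous and its second derivative on $X^\circ$ is
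$$\sum_h\beta^{|h|}(\gamma_h-m)J_h\ge0.$$

Choose $x\in X$ with $\Delta(z,x)=t_0$. Since $u'(t_0)=0$ and $\Delta$ is Lipschitz, all one-sided directional derivatives of $u(\Delta)$ vanish at $x$. So $x$ minimizes it, and $u(t_0)=\min_{I_z}u$. Hence $u$ is constant on $[\min I_z,t_0]$, which proves the claim. For $M$, use $u(t)=Mt-g_z(t)$.

*Step 3: under A.3, $m=M$.* Let $\delta$ be the least positive entry of the matrices $P(z',z,a^1)$. Every $\lambda_h(x)$ with $h\in\mathcal H(z)$ lies in the compact set $X_\delta=\{x\in X:\min_sx_s\ge\delta\}$. At a curved point, (VII.3) expresses $\gamma$ as a weighted average of the $\gamma_h$. By density and continuity, $\gamma\ge\min_{Z\times X_\delta}\gamma$ everywhere. So $m$ is attained at some $(z,x)$ with $x\in X^\circ$.

At this point $\partial_v\gamma=0$ for every $v$, and all terms of (VII.3) are nonnegative. Thus $\gamma_h(x)=m$ for every $h\in\mathcal H(z)$ with $\nabla\Delta_h(x)\ne0$.

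Some such path ends at $z^*$. Otherwise every $\lambda_h(x)$ with $z_h=z^*$ would minimize the convex function $\Delta(z^*,\cdot)$. By A.3 the convex hull of these beliefs has interior points, which contradicts Lemma 1(a) and A.2.

Step 2 now gives $g_{z^*}'(\min I_{z^*})=m$. The same argument at the maximum gives $g_{z^*}'(\min I_{z^*})=M$.

*Step 4: shocks and rewards.* With $c=m=M$, we have $g_z(t)=ct+b_z$ on $I_z$ for some $b_z$. Integrating $\tilde F_z(ct+b_z)=F_z(t)$ gives $\tilde G_z(ct+b_z)=cG_z(t)+k_z$ on $I_z$ for some $k_z$. Therefore
$$\tilde{\bar V}-c\bar V=\tilde Q_{a^0}-cQ_{a^0}+k_z$$
is linear, say equal to $x\phi(z)$.

Put $\kappa(z,a^0)=-k_z$ and $\kappa(z,a^1)=b_z-k_z$. Then (IV.2) holds, and $\tilde Q_a-cQ_a=x\phi(z)+\kappa(z,a)$. Substitution in (III.1) gives (IV.3). ∎

**Proof of Theorem 3.** (a) Steps 2 and 4 above do not use A.2, A.3 or $\beta>0$. Here $g_z=g$ does not depend on $z$. Let $I=\bigcup_zI_z$, and let $t_0$ be the least point of $I$ with $g'(t_0)=m$.

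If $t_0>\min I$, then one of the finitely many closed intervals $I_z$ contains both $t_0$ and a smaller point. Step 2 then contradicts the choice of $t_0$. So $g'(\min I)=m$, and likewise $g'(\min I)=M$. Step 4 completes the proof.

(b) For $u\in C^2[0,1]^Z$ put
$$[\Gamma u](z,x)=\int_0^xp(z,s)\,u'(z,s)\,ds.$$
The belief updates are smooth on $[0,1]$, so $T_{a^1}\Gamma$ is a bounded operator on this Banach space. Let $u_0(z,x)=\pm x$, with the sign of $p'(z,\cdot)$. For all small $b\ge0$, the function $u=(I-bT_{a^1}\Gamma)^{-1}u_0$ exists and $u'$ has that same sign.

Then $F_z=p(z,\cdot)\circ u(z,\cdot)^{-1}$ is a $C^2$ map from a compact interval into $(0,1)$ with positive derivative. Extend it to a distribution function with positive $C^1$ density and finite mean. Let $\epsilon(a^1)$ be standard normal, and let $\epsilon(a^0)-\epsilon(a^1)$ be independent of it with law $F_z$.

Set $Q_{a^0}=0$, $Q_{a^1}=u$ and $\bar V=G_z(u)$. The difference $\bar V-\Gamma u$ depends only on $z$. Hence $Q_a-bT_a\bar V$ is linear for both actions. Taking these functions as rewards gives a solution of (III.1) with choice probability $F_z(u)=p$. ∎

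**Lemma 2.** *Assume A.1, A.3 and A.4, with unrecorded priors. If each $W(z,\cdot)$ is real analytic on $X^\circ$ and $W$ vanishes at every pair $(z,x)$ that occurs, then $W=0$ on $Z\times X^\circ$.*

**Proof.** Take $y,x,h$ from A.4. Fix $z$ and a path $h'\in\mathcal H(y)$ that ends at $z$. On positive vectors define $\omega(u)=W_{h'}(u/(u\mathbf 1))$. This function is analytic, is homogeneous of degree zero, and vanishes at $xP_h^k$ for all $k\ge1$.

By A.4 the eigenvalues of $P_h$ are distinct, and $x=u_1+\dots+u_n$ for nonzero left eigenvectors $u_j$. By the Perron–Frobenius theorem, the eigenvector $u_1$ belonging to the Perron root is positive and $|\tau_j|<1$. Near $t=0$, expand the holomorphic extension of $\omega$ as
$$\omega\Big(u_1+\sum_{j\ge2}t_ju_j\Big)=\sum_\alpha c_\alpha t^\alpha.$$
For some $k_0$ and all $k\ge k_0$, this series converges absolutely at $t_j=\tau_j^k$ and has sum zero. Consider the function of $s\in\mathbb C$
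$$\sum_\alpha\frac{c_\alpha\tau^{k_0\alpha}}{1-\tau^\alpha s}.$$
It is meromorphic, because the numerators are absolutely summable and $\tau^\alpha\to0$. All its Taylor coefficients at $s=0$ vanish, so it is identically zero. The points $\tau^{-\alpha}$ are distinct by A.4, so taking residues gives $c_\alpha=0$ for every $\alpha$.

Thus $\omega$ vanishes near $u_1$ on a real affine hyperplane that misses the origin. By homogeneity it vanishes on an open set. So does $W(z,\cdot)$, which therefore vanishes on $X^\circ$. ∎

**Proof of Theorem 4.** Conditions A.1 and A.4 make $\theta$ reachable. Proposition 1 gives $\tilde n=n$ and (IV.1). It also lets us replace $\tilde\theta$ by a structure with dynamics $P$, prior $\xi$ and rewards $B_z\tilde r$.

By Theorem 1, $p-\tilde p$ is analytic on $X^\circ$, and it vanishes at every pair that occurs. Lemma 2 and continuity give $p=\tilde p$ on $Z\times X$. The two structures are therefore equivalent with recorded priors, and Theorem 2 applies. Each $I_z$ has positive length by A.2, so (IV.2) extends to $\mathbb R$ by analyticity. ∎

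**Lemma 3.** *Let $K$ be positive and invertible. Let $D_j$ be diagonal matrices that sum to $I$, such that no two states have equal entries in every $D_j$. Then the products of the matrices $D_jK$ span all $n\times n$ matrices.*

**Proof.** The span is an algebra that contains $K=\sum_jD_jK$. By the Cayley–Hamilton theorem it contains $I$ and $K^{-1}$, and hence every $D_j$. Polynomials in the $D_j$ give each diagonal matrix unit $E_{ss}$. Finally, $E_{ss}KE_{s's'}=K_{ss'}E_{ss'}$. ∎

**Proof of Corollary 1.** *Factored dynamics.* For almost every $(K,D)$, the $D(z')$ have positive diagonals and Lemma 3 applies. This gives A.1, A.3, observability and the dimension condition in A.2.

For A.4, take an initial observation $y$, its prior $x$, and $P_h=D(y)K$. It suffices that countably many polynomials in $(K,D)$ do not vanish. We show that none of them is identically zero on the parameter set.

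The first is the determinant of $x,xP_h,\dots,xP_h^{n-1}$. Let $K$ be the cyclic shift, and choose a positive diagonal matrix $\Lambda$ with $x\Lambda$ close to a unit coordinate vector. For small $\rho>0$, the matrix $D(y)=\rho\Lambda K\Lambda^{-1}K^{-1}$ is diagonal with entries in $(0,1)$. The vectors $xP_h^k=\rho^kx\Lambda K^k\Lambda^{-1}$, $0\le k<n$, are then independent.

The others correspond to the nonzero $k\in\mathbb Z^n$ with $\sum_jk_j=0$. Each is the product of
$$\prod_j\rho_j^{\max(k_j,0)}-\prod_j\rho_j^{\max(-k_j,0)}$$
over all orderings $(\rho_j)$ of the eigenvalues of $P_h$. Being symmetric in the eigenvalues, this is a polynomial in the entries of $P_h$. It is nonzero when $K=I$ and $D(y)$ carries the reciprocals of distinct primes. Thus A.4 holds almost everywhere.

*Unrestricted dynamics.* Apart from positivity, the properties just used follow from the nonvanishing of countably many polynomials in $P(\cdot,\cdot,a^1)$. For each $z$, these include a minor certifying that the $P_h$ with $h\in\mathcal H(z)$ and $z_h=z^*$ span all matrices. Each polynomial is nonzero at some factored $P$, hence at almost every $P$.

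*Rewards.* If one $p(z,\cdot)$ is constant, then all are, by Lemma 1(a). In that case $\bar V=x\phi(z)$ is linear and $Q_a-\bar V=\kappa(z,a)$ does not depend on $x$. So
$$r(z,a)=\kappa(z,a)\mathbf 1+\phi(z)-\beta\sum_{z'}P(z',z,a)\phi(z').$$
The equation $r(\cdot,a^0)=0$ determines $\phi$ linearly from $\kappa$. Thus $r(\cdot,a^1)$ lies in a subspace of dimension at most $2|Z|<n|Z|$.

*Uniqueness.* Apply Theorem 4. Zero means give $b_z=k_z=0$ in Step 4 of the proof of Theorem 2, so $\kappa=0$. The interquartile range gives $c=1$, and the reference reward gives $\phi=0$.

In factored structures, $P_h\mathbf 1$ and $\tilde P_h\mathbf 1=B_z^{-1}P_h\mathbf 1$ do not depend on the first observation $z$ of $h\in\mathcal H(z)$. The vectors $P_h\mathbf 1$ span $\mathbb R^n$, so $B_z=B$ for all $z$. Summing (IV.1) over $z'$ gives $\tilde K=B^{-1}KB$, and then $\tilde D(z')=B^{-1}D(z')B$. Each column of $B$ is thus a common eigenvector of the $D(z')$, so it has one nonzero entry. Since $B\mathbf 1=\mathbf 1$, the matrix $B$ is a permutation. ∎

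**Proof of Theorem 5.** We work with bounded functions on $\mathcal X$. This set is closed under belief updates, and its beliefs span $\mathbb R^n$ at each $z$. Write $W\equiv W'$ if $W-W'$ is linear. Both $I-bT_a$ and its inverse preserve this relation.

(a) An equivalent structure with discount factor $b$ satisfies $(I-bT_a)\tilde{\bar V}=\psi_a+x\tilde r(z,a)$ for every $a$. This proves necessity.

Conversely, put $W=(I-bT_{a^0})^{-1}\psi_{a^0}$. The condition makes each $(I-bT_a)W-\psi_a$ linear, and we take these functions as rewards. Since $\int\max_a\{\epsilon(a)-\psi_a\}\,d\mu=0$, the functions $\tilde Q_a=W-\psi_a$ solve (III.1). They produce the same choices as $\theta$.

For fixed $b$, the value functions of two equivalent structures differ by a linear function $x\phi(z)$. Their rewards therefore differ by the corresponding shaping term.

(b) The first claim is (a) at $b=0$. Otherwise there are $a$, $z$ and a linear relation $\sum_ic_ix_i=0$ among beliefs occurring at $z$ such that $\sum_ic_i(\psi_a-\psi_{a^0})(z,x_i)\ne0$. Every admissible $b$ is a zero of
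$$\sum_{k\ge0}b^k\sum_ic_i\,[T_a^k\psi_a-T_{a^0}^k\psi_{a^0}](z,x_i).$$
This series has bounded coefficients and a nonzero constant term, so its zeros do not accumulate in $[0,1)$.

If $a^0$ is a reset, the condition in (a) becomes $\psi_{a^0}-\psi_a\equiv bT_a\psi_{a^0}$. Two distinct solutions $b$ would make both sides linear.

(c) Suppose that $b\neq\beta$ is admissible. Since $\psi_a\equiv(I-\beta T_a)\bar V$,
$$(I-bT_a)^{-1}\psi_a\equiv\bar V+(b-\beta)\sum_{k\ge1}b^{k-1}T_a^k\bar V.$$
By (a), $\sum_kb^{k-1}T_a^k\bar V\equiv\sum_kb^{k-1}T_{a^0}^k\bar V$. At $z$, every function of the form $T_{a^0}W$ is constant on $[x,x']$. So the left side is affine on that segment.

Each $T_a$ preserves convexity in the belief, being a sum of perspectives composed with linear maps. By value iteration $\bar V$ is convex, and so is every $T_a^k\bar V$. A sum of convex functions is affine only if each term is. Hence $T_a\bar V(z,\cdot)$ is affine on $[x,x']$. The same then holds for $\psi_{a^0}-\psi_a=Q_a-Q_{a^0}$, for every $a$, contrary to the hypothesis. ∎
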